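# The Worst-Case Limit of Sample Reuse in Online Quantification of Input Model Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Online input uncertainty quantification reports a posterior quantile of system performance after every new observation. For i.i.d. data, Liu and Zhou (2019) showed that reusing the parameter samples of the last $K$ stages improves the outer-layer error from order $1/\sqrt M$ to order $1/\sqrt{KM}$, where $M$ is the number of samples per stage. We ask how large a gain $K$ can be guaranteed on *every* data stream, when each stage allows at most $M$ black-box evaluations of the performance function and error is measured in posterior probability. In the worst case over $s$-dimensional exponential families with bounded sufficient statistics and compact parameter space, the answer at time $t$ is $t^{1/2^s}$, up to logarithmic factors. An algorithm that samples from random exponential tilts of the posterior attains this gain for every prior. In one fixed model of this class, no algorithm does better at infinitely many horizons. By contrast, the gain of algorithms that sample only from the current posterior can stay bounded, even for $s=1$. The exponent $1/2^s$ is also optimal for categorical data with a uniform prior. There it is caused by the cap on each stage, since an algorithm that may save unused evaluations gains order $\sqrt t$ for every fixed $s$.

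## 1 Introduction

The input distributions of a stochastic simulation are estimated from data, and the estimation error carries over to the simulation output. A Bayesian analysis summarizes this input uncertainty by posterior quantiles of the expected performance (Xie et al., 2014). See Song and Nelson (2017) for a review. When data arrive one at a time, the quantiles must be updated continually, and only a few simulations fit between two arrivals.

Zhou and Liu (2018) and Liu and Zhou (2019) addressed this problem by reusing old simulations, in the spirit of green simulation (Feng and Staum, 2017). The outer layer of their Two-Layer Importance Sampling (TLIS) draws $M$ parameters from the current posterior at each stage and reweights those of the last $K$ stages. For exponential families and fixed $K$, they prove an outer-layer rate of $O(1/\sqrt{KM})$. The constant is controlled along almost every i.i.d. data path, by a bound that depends on the path.

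This leaves open what reuse can guarantee in advance. Real streams undergo regime changes (Wang et al., 2024), and a fresh estimate matters most just after one. Moreover, for categorical data every finite stream has positive probability. An almost sure bound with a nonrandom constant is then a bound for every stream.

We say that an algorithm has *gain* $K$ at time $t$ if its error is of order $1/\sqrt{KM}$. Direct Monte Carlo has gain $1$, and perfect reuse of all past samples would have gain $t$. For the exponential families considered by Liu and Zhou, the best gain that can be guaranteed for all streams and all performance functions is

$$t^{1/2^s}$$

up to logarithmic factors, where $s$ is the number of input parameters. So reuse always yields a polynomial gain, but each additional parameter can replace that gain by its square root. For example, $t^{1/2^s}$ is about $2.4$ when $s=4$ and $t=10^6$.

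Earlier work on reuse treats different questions. Feng and Song (2020) optimize a likelihood ratio design for scenarios known beforehand. Sanz-Alonso and Wang (2020) study the sample size needed for one Bayesian update. Chopin (2002) and Würzler Barreto and Hooten (2025) analyze how often a posterior sample must be refreshed under statistically regular data, with no cap on the work at a refresh. Kenneth-Mordoch and Sapir (2025) allow adversarial streams, but they subsample the stream itself. We know of no earlier characterization of the optimal gain under a per-stage cap and arbitrary data.

Several of our tools are standard. We use the balance heuristic of Veach and Guibas (1995), a defensive mixture as in Hesterberg (1995), and Le Cam's two-point method (Tsybakov, 2009). We also use the principle that a small sublevel set of a convex function carries a large set of slopes. It underlies Alexandrov's estimate (Gutiérrez, 2001) and the volume-sensitive counting of Macbeath regions by Arya et al. (2019).

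Our contributions are as follows:

1. We give an algorithm with gain $t^{1/2^s}/\log^2t$ for every stream and prior, when the sufficient statistic is bounded and the parameter space is compact (Theorem 4).
2. We prove that no algorithm improves the exponent, even one that is adaptive and has a large initial budget (Theorem 5).
3. We show that sampling from the current posterior alone may give no growing gain (Proposition 1), and that for categorical data the cap on each stage is responsible for the small exponent (Proposition 7).

## 2 Problem Setting

**Assumption 1.** The input density is $p(x|\theta)=\kappa(x)\exp(\theta^\top S(x)-A(\theta))$, the statistic $S(x)\in\mathbb R^s$ is bounded, and $\Theta\subset\mathbb R^s$ is compact. The prior $\pi_0$ is any probability distribution on $\Theta$.

Section 4.1 of Liu and Zhou (2019) assumes in addition that $\pi_0$ is uniform and $\nabla^2A$ is positive definite. Put $d=s+1$, write $|\cdot|$ for the Euclidean norm, and define

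$$v(\theta)=(\theta,-A(\theta)),\qquad z_t=\Big(\sum_{u\le t}S(\xi_u),\ t\Big),\qquad \Phi(z)=\log\int e^{\langle v(\theta),z\rangle}\pi_0(d\theta).$$

For $z\in\mathbb R^d$, let $\pi^z(\theta)=\exp(\langle v(\theta),z\rangle-\Phi(z))$, a density with respect to the prior. The posterior after the data $\xi_1,\dots,\xi_t$ is $\pi_t=\pi^{z_t}$. We fix $R,L\ge1$ such that $|(S(x),1)|\le R$ for all $x$ and $|v(\theta)|\le L$ on $\Theta$. The data stream is an arbitrary fixed sequence, and expectations refer only to the randomness of the algorithm.

Let $H(\theta)$ be the expected performance under $\theta$, and let $G_t(x)=\pi_t(H\le x)$. Fix $\alpha\in(0,1)$. The error of an estimate $\hat q_t$ of the $\alpha$-quantile is

$$\mathrm{err}_t=\operatorname{dist}\big(\alpha,\ [G_t(\hat q_t-),G_t(\hat q_t)]\big).$$

For continuous $G_t$, this is the coverage error $|G_t(\hat q_t)-\alpha|$ of the reported credible bound.

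A **real-time algorithm with budget $M$** knows the model and the prior. At stage $u$ it observes $\xi_u$, evaluates $H$ at no more than $M$ points, and reports $\hat q_u$. The points may be chosen randomly and adaptively. We count only evaluations of $H$, and other computation is free. Exact evaluations isolate the outer layer, as in the estimator $\hat q_t^{M,K}$ of Liu and Zhou. Remarks 1 and 2 discuss the inner layer.

We also use the **categorical model** with outcomes $0,1,\dots,s$. It is an exponential family in the log-odds, with bounded $S$. The uniform prior on the whole probability simplex is unbounded in the log-odds, so we treat it separately in Section 5.

## 3 Algorithms

### 3.1 Sampling from the Current Posterior

We begin with a benchmark that covers Direct Monte Carlo and the outer layer of TLIS, with any window and any weights.

**Proposition 1.** *Take Bernoulli data with log-odds in $\Theta=[-2,-1]\cup[1,2]$ and the uniform prior. Suppose an algorithm evaluates $H$ only at $M$ draws from $\pi_u$ at each stage $u\ge0$. For every even $t$, there are a stream and a function $H:\Theta\to\{0,1\}$ with $\mathbb E\,\mathrm{err}_t\ge c/\sqrt M$, where $c>0$ depends only on $\alpha$.*

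The proof is in Appendix C. The posterior can neglect a region for a long time and then move half of its mass there within a few stages. A good algorithm must visit such regions early.

### 3.2 Tilted Importance Sampling

Our proposals have the form $\pi^Z$, so they belong to the same conjugate family as the posterior. We choose $Z$ by drawing a *slope* of $\Phi$ at random and moving to a point that has this slope. Since $\nabla\Phi(z)$ is the mean of $v$ under $\pi^z$, this amounts to randomizing some coordinates of the posterior mean.

Write $\mathbb R^J$ for the span of the basis vectors $\mathbf e_l$, $l\in J$. Ties between minimizers are broken by least norm.

> **Algorithm 1 (Random tilt at stage $u$).**
>
> 1. Choose a nonempty $I\subset\{1,\dots,d\}$, an index $i\in I$, a sign $\sigma$, and a power of two $\ell\in[1,u]$, each uniformly. Let $J=I\setminus\{i\}$.
> 2. Draw $m$ uniformly from $[-2L,2L]^J$. Define
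> $$\psi(\tau)=\min\big\{\Phi(z_u+x+\tau\sigma\mathbf e_i)-\langle m,x\rangle:\ x\in\mathbb R^J,\ \|x\|_\infty\le4\ell\big\}.$$
> Let $x(\tau)$ be the minimizer, and let $\Delta=(\psi(2\ell)-\psi(\ell))/\ell$.
> 3. With probability $1/2$, set $\tau^*=\ell$. Otherwise, draw $\gamma\in[0,3L]$ with density proportional to $1/(\gamma+1/u)$, and let $\tau^*$ minimize $\psi(\tau)-(\Delta-\gamma)\tau$ over $[-\ell,\ell]$.
> 4. Return $Z_u=z_u+x(\tau^*)+\tau^*\sigma\mathbf e_i$.

Every minimization here is convex, and none uses a simulation.

> **Algorithm 2 (Tilted Importance Sampling, $M\ge2$).** At stage $t$:
>
> 1. *Proposals.* Take $\lceil M/2\rceil$ copies of $\pi_t$. Add $\lfloor M/2\rfloor$ densities $\pi^{Z_t}$ from independent runs of Algorithm 1.
> 2. *Evaluation.* Draw one parameter from each proposal, and evaluate $H$ there.
> 3. *Quantification.* Let $\Lambda_t$ be the sum of all proposal densities used so far. Give each sample $\theta_j$ drawn so far the weight $w_j=\pi_t(\theta_j)/\Lambda_t(\theta_j)$, and report
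> $$\hat q_t=\inf\Big\{x:\ \sum_jw_j\mathbf 1\{H(\theta_j)\le x\}\ge\alpha\sum_jw_j\Big\}.\tag{1}$$

## 4 Convergence Analysis

In Sections 4.1 and 4.2, the positive constants $c$, $C$ and $t_0$ depend only on $s$ and $R$.

### 4.1 A Covering Property of Exponential Families

Whatever the data, the recent tilts cover every part of the current posterior many times in expectation.

**Theorem 2.** *Under Assumption 1, for every stream, every $t\ge t_0$ and every $\theta\in\Theta$,*

$$\sum_{t/2\le u\le t}\mathbb P\big(\pi^{Z_u}(\theta)\ge e^{-3}\pi_t(\theta)\big)\ \ge\ \frac{c\,t^{1/2^s}}{L^s\log^2(2Lt)}.$$

The full proof is in Appendix A.

*Proof sketch.* The points $z$ at which $\pi^z(\theta)$ is at least a fixed fraction of $\pi_t(\theta)$ form a convex set in $\mathbb R^{s+1}$. This set contains a ray, because data typical of $\theta$ never lower its posterior density.

Let $r_1\le\dots\le r_s$ describe its widths across the ray, and put $r_{s+1}=t$. A narrow direction corresponds to a wide range of slopes. So a tilt in the $j$ narrowest directions succeeds with probability about $1/(r_1\cdots r_j)$. Step 3 of Algorithm 1 handles the ray at logarithmic cost.

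The other directions are wide enough for this to work during the last $r_{j+1}$ stages. The gain is therefore about

$$K=\max_{0\le j\le s}\frac{r_{j+1}}{r_1\cdots r_j}.$$

Induction gives $r_{j+1}\le K^{2^j}$, and hence $t\le K^{2^s}$.

### 4.2 Upper Bound

The following standard argument converts coverage into a quantile error. We prove it and Theorem 4 in Appendix B.

**Lemma 3.** *Draw independent samples from densities whose sum is $\Lambda>0$, and suppose $\pi_t>0$. With weights $\pi_t/\Lambda$, the estimator (1) satisfies $\mathbb E\,\mathrm{err}_t\le3\sqrt V$ for every measurable $H$, where $V=\int(\pi_t/\Lambda)\,d\pi_t$.*

**Theorem 4.** *Under Assumption 1, for every $M\ge2$, every measurable $H$, every stream and every $t\ge1$, Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{err}_t\le\frac{C\,L^{s/2}\log(2Lt)}{\sqrt{M\,t^{1/2^s}}}.$$

*For every $1\le K\le t$, it also satisfies*

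$$\mathbb E\,\mathrm{err}_t\le\frac{3\sqrt2}{\sqrt{KM}}\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E_{\pi_{t-k}}\big(\pi_t/\pi_{t-k}\big)^2\Big)^{1/2}.$$

The second bound involves exactly the moments that Liu and Zhou control for i.i.d. data. So Algorithm 2 keeps their outer-layer rate for every $K$ simultaneously. The first bound tends to zero with a fixed budget, uniformly over streams and priors.

**Remark 1.** Suppose outputs lie in $[0,1]$ and each evaluation is an average of $n$ replications. Applying Lemma 3 to the pair (parameter, simulation noise) gives Theorem 4 for the distribution function $\bar G_t$ of this average. By Hoeffding's inequality, for every $\delta>0$,

$$G_t(x-\delta)-e^{-2n\delta^2}\le\bar G_t(x)\le G_t(x+\delta)+e^{-2n\delta^2}.$$

### 4.3 Lower Bound

**Theorem 5.** *Fix $s\ge1$ and $\alpha\in(0,1)$. There is $c=c(s,\alpha)>0$ for which the following statements hold.*

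*(a) Consider the categorical model with the uniform prior on the simplex. Let $T$ be sufficiently large, depending only on $s$. For every $M\ge1$ and every real-time algorithm with budget $M$, there are a $\{0,1\}$-valued $H$, a stream and a time $t\in[cT,T]$ such that*

$$\mathbb E\,\mathrm{err}_t\ge\frac{c}{\sqrt{M\,t^{1/2^s}}}.$$

*(b) There is a fixed compact set $\Theta\subset\mathbb R^s$ of log-odds, with the uniform prior, such that for infinitely many $T$ the same conclusion holds with*

$$\mathbb E\,\mathrm{err}_t\ge\frac{c}{\sqrt{M\,t^{1/2^s}\log t}}.$$

*Both statements remain true if the algorithm knows $T$ and receives $MT$ extra evaluations before the first observation.*

The model in (b) satisfies Assumption 1, and also the additional conditions of Liu and Zhou. Theorems 4 and 5 therefore determine the exponent. The extra evaluations cover a large initial simulation, as in their Scenario I. The full proof is in Appendix C.

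*Proof sketch.* The stream in (a) has only $s$ change points. It starts with about $T$ zeros. A random number of ones follows, of order at most $T$. Then comes a random number of twos, of order at most $T^{1/2}$, and so on. The posterior resolves a count of order $n$ to precision $\sqrt n$, so the blocks offer about $T^{1/2},T^{1/4},\dots,T^{1/2^s}$ distinguishable choices.

At every change point, the remaining time exceeds the number of possible final posteriors by a factor of only $T^{1/2^s}$. Hence only $O(MT^{1/2^s})$ evaluations land where they will be needed.

**Remark 2.** Theorem 5 also holds for two-layer algorithms, with $H$ a $[0,1]$-valued polynomial in the outcome probabilities. In that version, $H(\theta)=\mathbb E_\theta h(\zeta_1,\dots,\zeta_n)$ for a $\{0,1\}$-valued simulator $h$, and $M$ counts replications. The algorithm may choose or observe all their inputs, so cross importance sampling is allowed. Appendix C proves both versions together.

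This version needs a large run length $n$, depending on $M$ and $T$. We make no lower-bound claim for simulators with a fixed number of inputs, or for typical i.i.d. streams.

## 5 The Categorical Example

For categorical data with the uniform prior on the simplex, we can compare a cap on every stage with a cap on the running total. Both results below are proved in Appendix B.

**Corollary 6.** *In this model, for each $M\ge2$, there is a real-time algorithm with budget $M$ such that, for all measurable $H$, all streams and all $t\ge1$,*

$$\mathbb E\,\mathrm{err}_t\le\frac{C_s(\log2t)^{1+s/2}}{\sqrt{M\,t^{1/2^s}}}.$$

This matches Theorem 5(a) up to the logarithmic factor.

**Proposition 7.** *In the same model, for each $M\ge1$, there is an algorithm that makes at most $4\sqrt{s+1}\,Mt$ evaluations by every time $t$ and satisfies*

$$\mathbb E\,\mathrm{err}_t\le\frac{8}{\sqrt{M\,t^{1/2}}}$$

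*for all measurable $H$, all streams and all $t\ge1$.*

For $s\ge2$, the ability to save evaluations and spend them in a burst is thus worth a power of $t$. By Theorem 5, spending the same amount before the data arrive does not have this effect.

## 6 Conclusions

For exponential families with bounded statistics and compact parameter space, the best worst-case gain from outer-layer reuse is $t^{1/2^s}$, up to logarithmic factors. Attaining it in general requires proposals other than the current posterior. The exact logarithmic factor remains open. The constants in our upper bound have not been optimized, and we have not studied the numerical performance of Algorithm 2.

## References

Arya, R., Arya, S., da Fonseca, G. D. and Mount, D. M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74** 97–114.

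Chopin, N. (2002). A sequential particle filter method for static models. *Biometrika* **89** 539–552.

Feng, M. and Song, E. (2020). Optimal nested simulation experiment design via likelihood ratio method. arXiv:2008.13087.

Feng, M. and Staum, J. (2017). Green simulation: reusing the output of repeated experiments. *ACM Transactions on Modeling and Computer Simulation* **27** 1–28.

Gutiérrez, C. E. (2001). *The Monge–Ampère Equation*. Birkhäuser.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37** 185–194.

Kenneth-Mordoch, Y. and Sapir, S. (2025). On the adversarial robustness of online importance sampling. arXiv:2507.02394.

Liu, T. and Zhou, E. (2019). Online quantification of input model uncertainty by two-layer importance sampling. arXiv:1912.11172.

Sanz-Alonso, D. and Wang, Z. (2020). Bayesian update with importance sampling: required sample size. arXiv:2009.10831.

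Song, E. and Nelson, B. L. (2017). Input model risk. In *Advances in Modeling and Simulation*. Springer, 63–80.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Veach, E. and Guibas, L. J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH 1995*, 419–428.

Wang, S., Wang, H., Xia, J. and Xu, X. (2024). Simulation optimization with non-stationary streaming input data. In *Proceedings of the 2024 Winter Simulation Conference*.

Würzler Barreto, D. and Hooten, M. B. (2025). Recursive adaptive importance sampling with optimal replenishment. arXiv:2509.08102.

Xie, W., Nelson, B. L. and Barton, R. R. (2014). A Bayesian framework for quantifying uncertainty in stochastic simulation. *Operations Research* **62** 1439–1452.

Zhou, E. and Liu, T. (2018). Online quantification of input uncertainty for parametric models. In *Proceedings of the 2018 Winter Simulation Conference*.

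## A Proof of the Covering Property

Throughout this appendix, $K=t^{1/2^s}$, and $P_I$ denotes the columns of a matrix $P$ indexed by $I$.

### A.1 A Lemma on Singular Values

**Lemma A.1.** *Let $t\ge1$ and $0\ne\nu\in\mathbb R^d$. Let $P$ be a $d\times d$ matrix whose smallest singular value is at least $1/(t\sqrt d)$. There are $k\in[K,t]$, a nonempty index set $I$ and a unit vector $\omega\in\mathbb R^I$ with the following properties.*

*(i) For every $y\in\mathbb R^d$, some $x_0\in y+\mathbb R^I$ satisfies $|x_0-y|\le2^{d/2}|y|$ and $|Px_0|\le|x_0|/k$.*

*(ii) $|P(\omega-\lambda\nu)|\le1/k$ for some $\lambda\ge0$.*

*(iii) $|P\omega|\ge c/k$ and $\det(P_I^\top P_I)^{1/2}\ge c\,|P\omega|\,K/k$, where $c>0$ depends only on $d$.*

*Proof.* Let $P'$ be $P$ followed by the orthogonal projection onto $(P\nu)^\perp$. Then

$$P^\top P=P'^\top P'+\beta\beta^\top$$

for some vector $\beta$. Let $a_1\ge\dots\ge a_d$ and $b_1\ge\dots\ge b_d=0$ be the singular values of $P$ and $P'$. They interlace: $a_l\ge b_l\ge a_{l+1}$.

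Let $j\in\{0,\dots,s\}$ be the smallest index with $b_{j+1}\le K^{-2^j}$, and put $k=\min\{t,1/b_{j+1}\}$. Then $k\ge K^{2^j}$, and $b_l>K^{-2^{l-1}}$ for $l\le j$. Together with interlacing and the hypothesis on $a_d$, this gives

$$k\,b_1\cdots b_j\ge K,\qquad b_{j+1}\le\frac1k,\qquad a_{j+1}\ge\frac1{k\sqrt d}.\tag{2}$$

Let the rows of $W$ be the top $j+1$ right singular vectors of $P$. By the Cauchy–Binet formula, some $I$ of size $j+1$ has $|\det W_I|\ge2^{-d/2}$. Since $\|W_I\|\le1$, it follows that $\|W_I^{-1}\|\le2^{d/2}$.

For (i), take $x_0=y-W_I^{-1}Wy$, regarding the last term as an element of $\mathbb R^I$. Then $Wx_0=0$. Either $j+1=d$ and $x_0=0$, or $|Px_0|\le a_{j+2}|x_0|\le|x_0|/k$.

For (ii), choose a unit vector $\omega\in\mathbb R^I$ orthogonal to the top $j$ right singular vectors $r_1,\dots,r_j$ of $P'$. Then $|P'\omega|\le b_{j+1}\le1/k$. Also $P'\omega=P(\omega-\lambda\nu)$ for some real $\lambda$. Changing the sign of $\omega$ if necessary makes $\lambda\ge0$.

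For (iii), we have $P_I^\top P_I\succeq W_I^\top\operatorname{diag}(a_1^2,\dots,a_{j+1}^2)W_I$. Hence

$$|P\omega|\ge2^{-d/2}a_{j+1},\qquad\det(P_I^\top P_I)^{1/2}\ge2^{-d/2}a_1\cdots a_{j+1}.$$

The compression of $P^\top P$ to the orthonormal system $r_1,\dots,r_j,\omega$ is

$$\operatorname{diag}(b_1^2,\dots,b_j^2,|P'\omega|^2)+\tilde\beta\tilde\beta^\top,$$

where the last entry of $\tilde\beta$ is $\langle\beta,\omega\rangle$. Its determinant is at least

$$b_1^2\cdots b_j^2\big(|P'\omega|^2+\langle\beta,\omega\rangle^2\big)=b_1^2\cdots b_j^2\,|P\omega|^2.$$

By Cauchy interlacing, the determinant is at most $a_1^2\cdots a_{j+1}^2$. Now (iii) follows from (2). ∎

### A.2 Proof of Theorem 2

Fix the stream, $t$ and $\theta$, and write $v=v(\theta)$. Define

$$\varphi(x)=\log\frac{\pi_t(\theta)}{\pi^{z_t+x}(\theta)}=\log\int e^{\langle v(\theta')-v,x\rangle}\pi_t(d\theta').$$

This function is convex and $2L$-Lipschitz, with $\varphi(0)=0$. Call a tilt $Z$ *successful* if $\varphi(Z-z_t)\le3$.

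Let $\nu=(\nabla A(\theta),1)$. Convexity of $A$ gives $\langle v(\theta')-v,\nu\rangle\le0$ for all $\theta'$. Therefore

$$\varphi(x+\rho\nu)\le\varphi(x)\qquad\text{for all }x\text{ and all }\rho\ge0.\tag{3}$$

**Step 1: A set of admissible slopes.** The set $\mathcal C=\{x:|x|\le t,\ \varphi(x)\le1\}$ is compact and convex, and it contains the ball of radius $1/(2L)$. Its polar

$$\mathcal C^\circ=\{p:\langle p,x\rangle\le1\text{ for all }x\in\mathcal C\}$$

therefore lies between the balls of radii $1/t$ and $2L$.

Choose a matrix $P$ with rows in $\mathcal C^\circ$ that maximizes $|\det P|$. This is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008). By Cramer's rule, each $p\in\mathcal C^\circ$ is a combination of the rows with coefficients in $[-1,1]$. Thus $\langle p,x\rangle\le\|Px\|_1$ for all $p\in\mathcal C^\circ$. It follows that $\|Px\|_1\ge|x|/t$, so Lemma A.1 applies. By the bipolar theorem,

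$$\|Px\|_1\le1\ \Longrightarrow\ \varphi(x)\le1.\tag{4}$$

Let $Q=\{P^\top\mu:\mu\in[0,1/(2d)]^d\}$, a subset of $\frac12\mathcal C^\circ$. Each $q\in Q$ satisfies $|q|\le L$ and $|\langle q,x\rangle|\le\|Px\|_1/(2d)$.

If $|x|\le t$, convexity shows that $x/\max\{1,\varphi(x)\}\in\mathcal C$. Hence $\langle q,x\rangle\le\frac12\max\{1,\varphi(x)\}$. Consequently, for $q\in Q$ and $|x|\le t$,

$$\varphi(x)-\langle q,x\rangle\le\tfrac32\ \Longrightarrow\ \varphi(x)\le3.\tag{5}$$

Take $k,I,\omega$ from Lemma A.1, and let $Q_I$ be the projection of $Q$ onto $\mathbb R^I$. It contains the parallelepiped spanned by any $|I|$ rows of $P_I/(2d)$. The Cauchy–Binet formula and part (iii) of the lemma give

$$\operatorname{vol}(Q_I)\ge c\,|P\omega|\,K/k.\tag{6}$$

**Step 2: The useful stages.** Choose $i\in I$ with $|\omega_i|$ maximal. Put $\sigma=\operatorname{sign}\omega_i$, $J=I\setminus\{i\}$ and $g=\omega/|\omega_i|$. Then $g_i=\sigma$, $\|g\|_\infty=1$ and $|g|\le\sqrt d$. Therefore

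$$|\langle q,g\rangle|\le|P\omega|/2\qquad\text{for all }q\in Q.\tag{7}$$

Take $t_0$ so large that $K\ge12d$. Let $\ell$ be the power of two in $(k/(12d),\,k/(6d)]$. Consider the stages $u$ with

$$0\le t-u\le2^{-d/2}\ell/R.$$

There are at least $ck$ of them, and all satisfy $u\ge t/2\ge\ell\ge1$. Fix one. Algorithm 1 selects this particular $(I,i,\sigma,\ell)$ with probability at least $c/\log(2t)$. We condition on that choice.

Let $y=z_u-z_t$, so that $|y|\le2^{-d/2}\ell$. Part (i) of Lemma A.1 gives $x_0\in y+\mathbb R^I$ with $|x_0-y|\le\ell$ and

$$\|Px_0\|_1\le2\ell\sqrt d/k\le1/2.$$

For $0\le\rho\le3\ell$, put $\rho'=\rho/|\omega_i|\le3\ell\sqrt d$. Part (ii) gives

$$\|P(x_0+\rho g-\rho'\lambda\nu)\|_1\le\tfrac12+3d\ell/k\le1.$$

By (4) and (3), we conclude that

$$\varphi(x_0+\rho g)\le1\qquad\text{for }0\le\rho\le3\ell.\tag{8}$$

**Step 3: Success for a given $m$.** Let $Q(m)=\{q\in Q:v_J+q_J=m\}$, and suppose this set is nonempty. As $q$ ranges over it, $q_i$ fills an interval, whose length we call $w(m)$. For $q,q'\in Q(m)$ we have $|q_i-q_i'|=|\langle q-q',g\rangle|$. Thus (7) gives $w(m)\le|P\omega|$.

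For $q\in Q(m)$, define

$$\psi_q(\tau)=\min_{x\in\mathbb R^J,\ \|x\|_\infty\le4\ell}\big(\varphi-\langle q,\cdot\rangle\big)(y+x+\tau\sigma\mathbf e_i).$$

This function is convex and $3L$-Lipschitz. Its minimizer is the $x(\tau)$ of Algorithm 1, and

$$\psi_q(\tau)=\psi(\tau)-\sigma(v_i+q_i)\tau+\text{constant}.\tag{9}$$

Every possible output satisfies $|Z_u-z_t|\le5\sqrt d\,\ell\le t$. By (5), the output is successful whenever $\psi_q(\tau^*)\le3/2$ for some $q\in Q(m)$.

Let $\tau_0=\sigma(x_0-y)_i\in[-\ell,\ell]$. The point $x_0$ is feasible in the definition of $\psi_q(\tau_0)$. The point $x_0+(2\ell-\tau_0)g$ is feasible in that of $\psi_q(2\ell)$. By (7), (8) and $|\langle q,x_0\rangle|\le1/2$,

$$\psi_q(\tau_0)\le\tfrac32,\qquad\psi_q(2\ell)\le\tfrac32+\tfrac32\ell\,|P\omega|.\tag{10}$$

There are two cases.

*Case 1: $\psi_q(\ell)\le3/2$ for some $q\in Q(m)$.* The choice $\tau^*=\ell$ succeeds. It is made with probability at least $1/2\ge w(m)/(2|P\omega|)$.

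*Case 2: $\psi_q(\ell)>3/2$ for all $q\in Q(m)$.* Put

$$\gamma_q=\frac{\psi_q(2\ell)-\psi_q(\ell)}{\ell}=\Delta-\sigma(v_i+q_i).$$

Convexity, (10) and the Lipschitz bound give $0<\gamma_q\le\min\{\tfrac32|P\omega|,3L\}$.

If Algorithm 1 draws $\gamma=\gamma_q$, then by (9) it minimizes $\psi_q$ over $[-\ell,\ell]$. Hence $\psi_q(\tau^*)\le\psi_q(\tau_0)\le3/2$, and it succeeds. The values $\gamma_q$ fill an interval of length $w(m)$. On this interval the density of $\gamma$ is at least

$$\frac1{(\frac32|P\omega|+1/u)\log(1+3Lu)}\ge\frac c{|P\omega|\log(2Lt)},$$

because $|P\omega|\ge c/k\ge c/t$ and $u\ge t/2$.

In both cases, the conditional probability of success is at least $c\,w(m)/(|P\omega|\log(2Lt))$.

**Step 4: Summation.** Every $m$ with $Q(m)\ne\emptyset$ lies in $[-2L,2L]^J$, where the density of $m$ is at least $(4L)^{-s}$. Moreover, $\int w(m)\,dm=\operatorname{vol}(Q_I)$. If $J$ is empty, this identity reads $w=\operatorname{vol}(Q_I)$.

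Now use (6) and remove the conditioning on $(I,i,\sigma,\ell)$. Each useful stage succeeds with probability at least

$$\frac{cK}{kL^s\log^2(2Lt)}.$$

Summing over at least $ck$ useful stages proves the theorem. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

For a measurable $\chi$ with $|\chi|\le1$, the sum $\sum_jw_j\chi(\theta_j)$ has mean $\int\chi\,d\pi_t$ and variance at most $V$.

Let $0<\varepsilon<\alpha$ and $U=\{\theta:G_t(H(\theta))<\alpha-\varepsilon\}$, so that $\pi_t(U)\le\alpha-\varepsilon$. If $G_t(\hat q_t)<\alpha-\varepsilon$, then $\{H\le\hat q_t\}\subset U$, and hence

$$\sum_jw_j(\mathbf 1_U(\theta_j)-\alpha)\ge0.$$

This sum has mean at most $-\varepsilon$. By Chebyshev's inequality, the event has probability at most $V/\varepsilon^2$.

The event $G_t(\hat q_t-)>\alpha+\varepsilon$ is treated in the same way, using the set $\{\theta:G_t(H(\theta)-)>\alpha+\varepsilon\}$ and the level $1-\alpha$. Therefore

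$$\mathbb E\,\mathrm{err}_t\le\int_0^\infty\min\{1,2V/\varepsilon^2\}\,d\varepsilon=2\sqrt{2V}\le3\sqrt V.\qquad∎$$

### B.2 Proof of Theorem 4

Given the tilts, the samples are independent. Lemma 3 and Jensen's inequality give $\mathbb E\,\mathrm{err}_t\le3\sqrt{\mathbb EV_t}$, where $V_t=\int(\pi_t/\Lambda_t)\,d\pi_t$.

Fix $\theta$. Let $Y$ count the tilted proposals used by time $t$ whose density at $\theta$ is at least $e^{-3}\pi_t(\theta)$. Since $\pi_t$ is itself a proposal,

$$\Lambda_t(\theta)\ge e^{-3}(1+Y)\,\pi_t(\theta).$$

The variable $Y$ is a sum of independent Bernoulli variables, so

$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb E\,x^Y\,dx\le\int_0^1e^{-(1-x)\mathbb EY}\,dx\le\frac1{\mathbb EY}.$$

For $t\ge t_0$, Theorem 2 now yields

$$\mathbb E\frac{\pi_t(\theta)}{\Lambda_t(\theta)}\le\frac{CL^s\log^2(2Lt)}{M\,t^{1/2^s}}.\tag{11}$$

For $t<t_0$, the same bound follows from $\Lambda_t\ge M\pi_t/2$. Integrating over $\theta$ proves the first claim.

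For the second claim, use $\Lambda_t\ge(M/2)\sum_{k<K}\pi_{t-k}$. Convexity of $x\mapsto1/x$ gives

$$V_t\le\frac2{MK^2}\sum_{k<K}\mathbb E_{\pi_{t-k}}(\pi_t/\pi_{t-k})^2.\qquad∎$$

### B.3 Proof of Corollary 6

For $r\ge0$, let $\Theta_r$ consist of the probability vectors whose entries are all at least $4^{-r}/(2s+2)$. In log-odds, the prior conditioned on $\Theta_r$ satisfies Assumption 1 with $L\le C_s(r+1)$.

Put $r(u)=\lceil\log_2u\rceil$. Run Algorithm 2 with one change: each tilted proposal at stage $u$ uses the prior conditioned on $\Theta_r$, with $r$ chosen uniformly from $\{r(u),r(u)+1\}$.

Fix $t$, and let $r=r(t)$. Each stage $u\in[t/2,t]$ selects this $r$ with probability $1/2$. On $\Theta_r$, the conditioned posterior density is at least $\pi_t$. The proof of (11) therefore gives

$$\mathbb E\frac{\pi_t(\theta)}{\Lambda_t(\theta)}\le\frac{C_s(\log2t)^{s+2}}{M\,t^{1/2^s}}\qquad\text{for }\theta\in\Theta_r.$$

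Outside $\Theta_r$, the ratio is at most $2/M$. Each posterior marginal stochastically dominates $\mathrm{Beta}(1,t+s)$, so

$$\pi_t(\Theta_r^c)\le(t+s)4^{-r}/2\le C_s/t.$$

Integrating over $\theta$ and applying Lemma 3 completes the proof. ∎

### B.4 Proof of Proposition 7

Let $m_u$ be the number of occurrences of the outcome $\xi_u$ among $\xi_1,\dots,\xi_u$. At stage $u$, draw $M_u=\lceil M\sqrt{u/m_u}\,\rceil$ samples from $\pi_u$, and use the estimator of Lemma 3.

Let $n_0,\dots,n_s$ be the outcome counts at time $t$. Then

$$\sum_{u\le t}M_u\le2M\sqrt t\sum_{u\le t}m_u^{-1/2}\le4M\sqrt t\sum_l\sqrt{n_l}\le4\sqrt{s+1}\,Mt.$$

Let $u_0$ be the largest index with $\sum_{u=u_0}^tm_u^{-1/2}\ge1/2$. It exists because $m_1=1$. Maximality gives $t-u_0<\sqrt t/2$, so $u_0\ge t/2$. Thus

$$\bar M:=\sum_{u=u_0}^tM_u\ge M\sqrt{t/8}.$$

Fix $u\in[u_0,t]$, and let $k_l$ count outcome $l$ during $(u,t]$. Maximality also gives $\sum_lk_l/\sqrt{n_l}<1/2$, where terms with $n_l=0$ are omitted.

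If $g_b$ is the $\mathrm{Gamma}(b,1)$ density and $k\ge0$ is an integer, then

$$\int\frac{g_{b+k}^2}{g_b}=\frac{\Gamma(b+2k)\Gamma(b)}{\Gamma(b+k)^2}\le e^{k^2/b}.$$

A Dirichlet vector is a function of independent Gamma variables. By data processing for the $\chi^2$-divergence,

$$\int\frac{\pi_t^2}{\pi_u}\le\exp\Big(\sum_l\frac{k_l^2}{n_l+1-k_l}\Big)\le e^{1/2}<2.$$

Convexity now gives $V\le2/\bar M\le6/(M\sqrt t)$. Lemma 3 finishes the proof. ∎

## C Proofs of the Lower Bounds

All models in this appendix are categorical, with priors that have a Lebesgue density. We identify parameters with points of the probability simplex.

For a function $f$ from the simplex to $\{0,1\}$, we consider two versions of the problem:

- In the first, $H=f$.
- In the second, $h(\zeta_1,\dots,\zeta_n)$ is the value of $f$ at the empirical frequency vector of the inputs, and $H(\theta)=\mathbb E_\theta h$.

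In either version, one evaluation or replication reveals $f$ at one point. We call this a *query* at that point.

### C.1 A Testing Lemma

**Lemma C.1.** *Consider finitely many finite streams, indexed by $a$, with final posteriors $\pi^{(a)}$. Let $U_a$ be sets with Lebesgue-null boundaries and $\pi^{(a)}(U_a)\ge1/2$. Suppose that, for every $f$, the expected number of queries in $U_a$ on stream $a$, averaged over $a$, is at most $\mathcal Q\ge1$. Then for some $f$ and $a$, the error at the end of stream $a$ satisfies*

$$\mathbb E\,\mathrm{err}\ge\frac{\alpha(1-\alpha)}{128\sqrt{\mathcal Q}}.$$

*In the second version, this holds for all sufficiently large $n$, with a threshold that does not depend on the algorithm.*

*Proof.* Let $\eta=\alpha(1-\alpha)/(8\sqrt{\mathcal Q})$. Partition the simplex into finitely many cells with null boundaries, so that every $U_a$ is a union of cells. Make the partition so fine that every cell has mass at most $\eta^2/128$ under every $\pi^{(a)}$.

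We use only functions $f$ that are constant on cells. In the second version, the law of large numbers gives $H\to f$ almost everywhere as $n\to\infty$. Since there are finitely many $f$ and $a$, we can take $n$ so large that

$$\pi^{(a)}(|H-f|\ge1/2)\le\eta/4\qquad\text{for all }f\text{ and }a.$$

Under $\mathbb P_0$, let the cell values be independent, each equal to $0$ with probability $\alpha-\eta$. Choose $a$ for which the $\mathbb P_0$-expected number of queries in $U_a$ on stream $a$ is at most $\mathcal Q$. Define $\mathbb P_1$ by raising the probability of $0$ to $\alpha+3\eta$ on the cells in $U_a$.

Only a first query to a cell in $U_a$ contributes to the relative entropy between the two laws of the transcript. By the chain rule, this relative entropy is at most

$$\mathcal Q\,\frac{(4\eta)^2}{(\alpha+3\eta)(1-\alpha-3\eta)}\le\frac12.$$

Pinsker's inequality then gives

$$\mathbb P_0(\hat q<1/2)+\mathbb P_1(\hat q\ge1/2)\ge1/2.\tag{12}$$

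The random variable $\pi^{(a)}(f=0)$ has mean $\alpha-\eta$ under $\mathbb P_0$, and mean at least $\alpha+\eta$ under $\mathbb P_1$. Its variance is at most $\eta^2/512$. So it lies within $\eta/4$ of its mean with probability at least $31/32$. On that event,

$$\pi^{(a)}(H\le1/2)\le\alpha-\eta/2\ \text{ under }\mathbb P_0,\qquad\pi^{(a)}(H<1/2)\ge\alpha+\eta/2\ \text{ under }\mathbb P_1.$$

By (12), under one of the two laws the error is at least $\eta/2$ with probability at least $1/4-1/32\ge1/8$. Some fixed $f$ therefore has expected error at least $\eta/16$. ∎

### C.2 Proof of Proposition 1

Use $t/2$ zeros followed by $t/2$ ones, and let $U=[1,2]$ in log-odds. Let $D_u\ge0$ be the excess of zeros over ones at stage $u$.

The likelihood at $\theta$ divided by the likelihood at $-\theta$ is $e^{-\theta D_u}$. Hence $\pi_u(U)\le e^{-D_u}$ and $\pi_t(U)=1/2$. The expected number of queries in $U$ is at most $2M\sum_{j\ge0}e^{-j}\le4M$. Apply Lemma C.1 to this single stream. ∎

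### C.3 Proof of Theorem 5

**The streams.** Fix positive integers $N$ and $B_0\ge B_1$, and put $N_i=N^{2^{s-i}}$ for $1\le i\le s$. Then

$$N_iN_{i+1}\cdots N_s=N_i^2/N.\tag{13}$$

The streams are indexed by $a\in\prod_i\{1,\dots,N_i\}$. All begin with a common prefix of length $n_0=B_0N_1^2$. For $i=1,\dots,s$ in turn, block $i$ then consists of $n_i=B_1N_ia_i$ copies of outcome $i$. Each stream has length between $n_0$ and $(s+1)n_0$.

**Counting queries.** Suppose the sets $U_a$ are disjoint. Fix $f$ and the random seed of the algorithm.

For given $a_1,\dots,a_{i-1}$, every stream agrees up to the end of its $i$th block with a stream that has $a_i=N_i$. All queries made in block $i$ therefore come from one list of at most $MB_1N_i^2$ points. Each point belongs to at most one $U_a$.

By (13), block $i$ contributes at most $MB_1N$ to the average over $a$ of the number of queries in $U_a$. The prefix likewise contributes at most $MB_0N$. The $MT$ initial queries contribute at most $MTN/N_1^2$.

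We will have $(s+1)n_0\le T\le C_sn_0$. The hypothesis of Lemma C.1 then holds with

$$\mathcal Q=C_s'B_0MN.\tag{14}$$

Also $N\le t^{1/2^s}$ for every stream length $t$. It remains to find disjoint sets $U_a$ with $\pi^{(a)}(U_a)\ge1/2$.

**Part (a).** Take $B_0=B_1=B=400(s+1)$, and let the prefix consist of zeros. Let $N$ be the largest integer with $(s+1)BN^{2^s}\le T$. Writing $p_0,\dots,p_s$ for the outcome probabilities, define

$$U_a=\big\{p:\ |n_0p_i/p_0-n_i|<BN_i/2\ \text{ for }1\le i\le s\big\}.$$

These sets are disjoint, because the possible values of $n_i$ are spaced $BN_i$ apart.

Under the posterior, $p_i/p_0=X_i/X_0$, where the $X_l\sim\mathrm{Gamma}(n_l+1,1)$ are independent. We have $\mathbb E(X_l-n_l)^2=n_l+2\le3n_l$. Put $\lambda^2=6(s+1)$. With probability at least $1/2$,

$$|X_l-n_l|\le\lambda\sqrt{n_l}\qquad\text{for all }l.$$

On this event $X_0\ge n_0/2$. Since $n_i\le BN_i^2\le n_0$, it follows that

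$$|n_0X_i/X_0-n_i|\le4\lambda\sqrt{n_i}\le4\lambda\sqrt B\,N_i<BN_i/2.$$

Thus $\pi^{(a)}(U_a)\ge1/2$. Lemma C.1 and (14) prove (a).

**Part (b).** We now work in log-odds $\theta$, with outcome probabilities $p_l(\theta)$. Choose disjoint open balls $O_1,O_2,\dots$ inside the unit ball that shrink to the origin. In each $O_r$ we place finitely many closed balls, and we let $\Theta$ be the union of all these balls and the origin. This set is compact.

Fix $r$ and write $O=O_r$. Choose $\theta^*\in O$ such that $p^*=p(\theta^*)$ is rational, and set

$$D(\theta)=\sum_{l=0}^sp_l^*\log\frac{p_l^*}{p_l(\theta)},\qquad\delta=\min\{D(\theta):|\theta|\le1,\ \theta\notin O\}>0.$$

For each stream index $b$, define $\theta^b$ by

$$p_i(\theta^b)=p_i^*\exp\big(b_i/(gN_i)\big),\qquad1\le i\le s.$$

Fix the integer $g$ so large that, for every $N$, these points exist and lie in one compact subset of $O$ on which $D\le\delta/4$.

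Choose an integer $\beta$ with $(\sum_{l\in\mathbb Z}e^{-\beta l^2/2})^s\le4/3$, and put $B_1=\beta g$. Choose $B_0\ge\max\{B_1,16sB_1/\delta\}$ such that $B_0p^*$ has integer entries. Let the prefix have frequency vector $p^*$. None of these constants depends on $N$.

The likelihood of stream $a$, divided by its value at $\theta^*$, is

$$\mathcal L_a(\theta)=\exp\Big(-n_0D(\theta)+\sum_{i=1}^sn_i\log\frac{p_i(\theta)}{p_i^*}\Big).$$

In particular, $\mathcal L_a(\theta^b)=\exp(-n_0D(\theta^b)+\beta\langle a,b\rangle)$. Let $U_b$ be the closed ball centered at $\theta^b$ with volume

$$\exp\big(n_0(D(\theta^b)-\delta/2)-\beta|b|^2/2\big)\le e^{-n_0\delta/4}.$$

The radii are exponentially small in $n_0$. The distances between centers are at least a constant times $1/N_1$, and $\log\mathcal L_a$ is $C_sn_0$-Lipschitz. So for large $N$ the balls are disjoint and lie in $O$, and on each ball $\mathcal L_a$ is within a factor $1.1$ of its value at the center. Up to that factor,

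$$\int_{U_b}\mathcal L_a\ \text{ equals }\ \exp\big(-n_0\delta/2+\beta|a|^2/2-\beta|a-b|^2/2\big).$$

By the choice of $\beta$, the ball $U_a$ carries at least a fraction $1/(1.21\cdot4/3)>0.6$ of the posterior mass in $O$.

On the unit ball, $\log(p_i(\theta)/p_i^*)\le4$. Outside $O$, we therefore have

$$\mathcal L_a\le\exp(-n_0\delta+4sB_1N_1^2)\le e^{-3n_0\delta/4}.$$

The integral of $\mathcal L_a$ over this region is negligible compared with $\int_{U_a}\mathcal L_a\ge e^{-n_0\delta/2}/1.1$, whatever is placed in the other sets $O_{r'}$. Hence $\pi^{(a)}(U_a)\ge1/2$ for large $N$.

Fix such an $N\ge r$, large enough that also $B_0\le\log n_0$. Set $T=(s+1)n_0$. Then (14) is at most $C_s'Mt^{1/2^s}\log t$, and Lemma C.1 gives the bound in (b). Each $r$ supplies one horizon, and these horizons tend to infinity. ∎
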